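\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[a4paper,margin=2.25cm]{geometry}

\newcommand{\prob}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bone}{\bm{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathcal{M}_n^{\mathrm{AI}}}
\newcommand{\MD}{\mathcal{M}_n^{\mathrm{AD}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Criteria for identifying the extremal dependence class from misspecified models}
\author{Claude}
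\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to decide between asymptotic dependence and asymptotic independence is to fit a model that contains both, and to see on which side the estimate falls. We give criteria for this decision to be correct when the model is wrong. We assume independent observations with known margins, a mild bound on the tail density, and rising thresholds that leave enough exceedances. In any dimension, partially censored likelihood then selects the right class for every asymptotically dependent law and every law with blunt bivariate limit sets. This holds for any model of polynomial complexity whose two parts are separated at the threshold and each contain a simple reference law. For the Gaussian-based additive model of Huser and Wadsworth, with a free range parameter and a polynomially growing parameter box, the criterion is sharp. At quantile level $u$, all these laws are classified correctly if and only if the correlations are capped at $1-\varepsilon$ with $\varepsilon\log\{1/(1-u)\}\to\infty$. In two dimensions, under further regularity, we also show that a misspecified fit recovers the residual tail dependence coefficient, and that an additive mixture of two gauge functions fitted near the diagonal distinguishes pointy from blunt among symmetric convex limit sets.
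\end{abstract}

\section{Introduction}

Extrapolation into a joint tail depends heavily on one qualitative feature of the distribution. For a pair $(X_1,X_2)$ with standard exponential margins, write $\chi(t)=\prob(X_2>t\mid X_1>t)$. The pair is asymptotically independent (AI) if $\chi(t)\to0$, and asymptotically dependent (AD) if $\chi(t)$ stays away from zero. Because the class is seldom known, several authors have built models that contain both possibilities \citep{WTDE,HOT,HW,EOW}. These are fitted above a high threshold by censored likelihood \citep{LT}, and the class is read from the fitted parameter.

\citet{LW} proposed a geometric counterpart, in which additively mixed gauge functions are fitted and the class is read from the shape of the estimated limit set. Their simulations show that fitted models can disagree sharply. For instance, the partially censored fit of the model of \citet{HW} recognized weak asymptotic dependence in fewer than one sample in five. Data never follow such a model exactly, so this raises a basic question. If the sample grows and the threshold rises, when does a wrong model give the right class?

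We answer this for independent observations with known margins and a tail density satisfying a mild upper bound. Theorem~\ref{thm:general} gives sufficient conditions for partially censored likelihood, valid in any dimension and for any model of polynomial complexity. Apart from two reference laws that the model must contain, they ask that the AI part be \emph{uniformly} asymptotically independent, and that $\chi(t)$ be at least a negative power of $t$ on the AD part. The true law need not resemble any member of the model, and need not lie in a domain of attraction.

Theorem~\ref{thm:additive} shows that the uniformity condition is also necessary for the Gaussian-based additive model of \citet{HW}, when it has a free range parameter and is fitted over a polynomially growing box. The condition becomes a cap $1-\varepsilon$ on the correlations, with $\varepsilon t\to\infty$. Without a cap, laws with blunt bivariate limit sets are still classified correctly, but a whole neighborhood of a Brown--Resnick law is declared AI.

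Two bivariate results complete the picture. Under a limit set assumption, Proposition~\ref{prop:eta} shows that a misspecified model containing suitable Gaussian copulas also recovers the residual tail dependence coefficient. Under an asymptotic form of the truncated gamma assumption, Proposition~\ref{prop:geo} shows that a localized geometric fit is consistent for symmetric convex limit sets that are pointy or blunt.

At a fixed threshold, a misspecified likelihood estimates a Kullback--Leibler projection \citep{White}, which by itself says nothing about the class. \citet{HDG} compare likelihoods for asymptotically dependent models, and \citet{GH} examine recovery of the class under misspecification by simulation. \citet{LEV} develop rank-based theory covering both classes, with M-estimators for correctly specified tail models. We know of no earlier general consistency result for the class chosen by a misspecified likelihood. The laws considered here can also be separated by comparing the empirical $\chi(t)$ with a slowly vanishing cutoff. The verdict of the fitted model matters because that model is the one used to extrapolate. Our proofs use the bracketing method for likelihood ratios \citep{WS} and the triangular array limit of \citet{HR}. Mixtures of H\"usler--Reiss laws, which arise in one step, were studied by \citet{EKS}.

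Section~\ref{sec:background} gives the setting and assumptions. Section~\ref{sec:general} treats general models, and Section~\ref{sec:additive} treats the two additive constructions. Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Background}
\label{sec:background}

\subsection{Dependence classes and limit sets}

Fix $d\ge2$. True and fitted laws are laws on $(0,\infty)^d$ with standard exponential margins and a density. Let $J_t$ be the event that at least two coordinates exceed $t$, and for a law $Q$ put
\[
\chi_Q(t)=e^tQ(J_t).
\]
For $d=2$ this is the function in the introduction. In general it lies between the maximum and the sum of its pairwise versions. We call $Q$ AI if $\chi_Q(t)\to0$, and AD if $\liminf_{t\to\infty}\chi_Q(t)>0$.

For a bivariate law, the limit set $G$ is the limit of the sample cloud scaled by $\log n$. It has the form $G=\{g\le1\}$, where the gauge function $g$ is homogeneous of order one and $g(x_1,x_2)\ge\max(x_1,x_2)$. It is usually computed from the density $f$ as $g(\bx)=\lim_{t\to\infty}-\log f(t\bx)/t$ \citep{NW}. The set is \emph{blunt} if $(1,1)\notin G$. In that case the law is AI and $\chi(t)$ decays exponentially \citep{BN,Nolde}.

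Put $k(q)=g(1,q)$. A symmetric convex $G$ is blunt when $k'(1^-)>0$. It is \emph{pointy}, in the sense of \citet{LW}, when $k'(1^-)<0$. They show that a pointy set implies AD under a truncated gamma model with a regular angular density.

\subsection{Censored likelihood}

Let $\bX_1,\dots,\bX_n$ be independent with law $P$ and density $f$. We use a deterministic threshold $t=t_n\to\infty$, which corresponds to the quantile level $u=1-e^{-t}$. The expected number of exceedances in each margin is
\[
\nu=ne^{-t}.
\]
We always assume $\nu\to\infty$, so that $t\le\log n$ eventually.

Partial censoring replaces each coordinate $x_j$ by $\max(x_j,t)$. Let $Q$ have density $f_Q$, and put $A=\{j:x_j>t\}$. The censored density and the likelihood are
\[
f_Q^c(\bx)=\int_{(0,t]^{A^c}}f_Q(\bx_A,\bm y)\,\diff\bm y,\qquad L_n(Q)=\prod_{i=1}^nf_Q^c(\bX_i).
\]
A model is a set of laws $\mathcal M_n=\MI\cup\MD$, divided into an AI part and an AD part. It may depend on $n$ and need not contain $P$. The evidence for AD is
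\[
\Delta_n=\sup_{Q\in\MD}\log L_n(Q)-\sup_{Q\in\MI}\log L_n(Q).
\]

\begin{definition}
The law $P$ is \emph{classified as AD} if $\prob(\Delta_n>0)\to1$, and \emph{classified as AI} if $\prob(\Delta_n<0)\to1$.
\end{definition}

\begin{example}
\label{ex:HW}
Let $S$ be standard exponential. Independently, let $\bm Z$ be centered Gaussian with correlation matrix $\Sigma$, and put $V_j=-\log\{1-\Phi(Z_j)\}$. For $\gamma\ge0$, let $Q_{\gamma,\Sigma}$ be the law of
\begin{equation}
\label{eq:HW}
\bm Y=\gamma S\bone+\bm V
\end{equation}
after transformation to exponential margins. This is the model of \citet{HW}, whose parameter $\delta$ equals $\gamma/(1+\gamma)$. It is AI for $\gamma\le1$ and AD for $\gamma>1$. The case $\gamma=0$ is the Gaussian copula, and $\Pi=Q_{0,\Id}$ is independence.
\end{example}

\subsection{Model assumptions}

The first assumption concerns the true law.

\begin{assumption}
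\label{ass:truth}
There are $K\ge1$ and $t_0$ such that, for every $A\subseteq\{1,\dots,d\}$ with $|A|\ge2$, the density of $(X_j)_{j\in A}$ is at most $K\exp(-\min_{j\in A}x_j)$ on $(t_0,\infty)^A$.
\end{assumption}

For $d=2$, this says that the copula density is $O\{1/\min(1-u_1,1-u_2)\}$ near $(1,1)$. It holds for the Gaussian, logistic, inverted logistic and H\"usler--Reiss copulas, and it is preserved by finite mixing. The second assumption limits the size of the model.

\begin{assumption}
\label{ass:model}
There is $C$ such that, for large $n$, the set $\mathcal M_n$ is a union of at most $n^C$ cells with the following property. In each cell, all densities are bounded pointwise by one function whose integral is at most $1+n^{-2}$.
\end{assumption}

For example, this holds for a bounded Euclidean parameter set if $|\log f_\theta-\log f_{\theta'}|\le|\theta-\theta'|F$ for a function $F$ with $\sup_\theta\E_\theta e^{cF}<\infty$ for some $c>0$. Lemma~\ref{lem:cells} verifies it for Example~\ref{ex:HW}.

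\section{Identification under a misspecified model}
\label{sec:general}

\subsection{The dependence class}

To recognize AD, the model needs one member that spreads mass of order $e^{-t}$ around the point $t\bone$. We express this as
\begin{equation}
\label{eq:anchor}
f_Q(t\bone+\bz)\ge\exp\{-t-C(1+|\bz|^2)\},\qquad\bz\in[-1,\infty)^d,
\end{equation}
for large $n$, with $C$ independent of $n$.

\begin{theorem}
\label{thm:general}
Suppose that Assumptions~\ref{ass:truth} and~\ref{ass:model} hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\nu/\log n\to\infty$. Suppose that $\MD$ contains a law satisfying~\eqref{eq:anchor}, and that
\begin{equation}
\label{eq:uniformAI}
\sup_{Q\in\MI}\chi_Q(t)\to0.
\end{equation}
If $P$ is AD, then $\Delta_n/\nu\to\infty$ in probability. In particular, $P$ is classified as AD.
\item Let $a\ge0$ and $\nu/(\log n)^{1+a}\to\infty$. Suppose that $\Pi\in\MI$, and that for some $c>0$ and all large $n$,
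\begin{equation}
\label{eq:uniformAD}
\inf_{Q\in\MD}\chi_Q(t)\ge ct^{-a}.
\end{equation}
If $\chi_P(t)=o(t^{-1-a})$, then $\prob(\Delta_n\le-c\nu t^{-a}/2)\to1$. In particular, $P$ is classified as AI if all its bivariate margins have blunt limit sets.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:general}. In part~(a), a wrong tail shape costs a bounded amount of log-likelihood per exceedance, whereas predicting too few joint exceedances costs an unbounded amount. In part~(b), joint exceedances are so rare that the independence model loses little by fitting them badly.

\begin{remark}
In both parts $|\Delta_n|$ is of larger order than $\log n$, so AIC or BIC penalties do not change the verdict. Condition~\eqref{eq:uniformAD} does not require the limiting coefficients $\chi$ to be bounded away from zero. It allows a smooth transition between the classes, as in Example~\ref{ex:HW}, where it holds with $a=1$.
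\end{remark}

The censoring scheme is essential. Under \emph{max-censoring}, which is also in common use, a vector is left uncensored as soon as one coordinate exceeds $t$.

\begin{example}
Take $d=2$, $\MI=\{\Pi\}$ and $\MD=\{Q_{2,\Id}\}$. The vector $S\bone+\bm V/2$ has density $\frac43e^{-2(y_1+y_2)}(e^{3\min\bm y}-1)$ and marginal survival function $2e^{-y}-e^{-2y}$. Hence $\chi_{Q_{2,\Id}}(t)\to2/3$, and on $\{\max\bx\ge1\}$ the density of $Q_{2,\Id}$ is within constant factors of $\exp(\min\bx-2\max\bx)$. The law $P=(\Pi+Q_{2,\Id})/2$ has $\chi_P(t)\to1/3$. By Theorem~\ref{thm:general}, partial censoring classifies it as AD when $\nu/\log n\to\infty$.

Under max-censoring, an uncensored point adds $2\min\bx-\max\bx+O(1)$ to $\Delta_n$. This has mean $-t+O(1)$ for points from $\Pi$ and $t+O(1)$ for points from $Q_{2,\Id}$. Their expected numbers are asymptotic to $\nu$ and $2\nu/3$. The censored points add $O(\nu)$, and the variance of $\Delta_n$ is $O(\nu t^2)$. Thus $\Delta_n/(\nu t)\to-1/3$ in probability, and the verdict is wrong.
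\end{example}

\subsection{The residual tail dependence coefficient}

Within the AI class, extrapolation along the diagonal is governed by the coefficient $\eta$ of \citet{LT}, for which $P(J_t)=\exp\{-t/\eta+o(t)\}$. This too survives misspecification.

\begin{proposition}
\label{prop:eta}
Let $d=2$. Suppose that $-\log f(\bx)/g(\bx)\to1$ as $\min\bx\to\infty$, where $g$ is a continuous gauge function whose unique minimizer on $[1,\infty)^2$ is $(1,1)$. Let $\eta=1/g(1,1)\in(1/2,1)$ and $nP(J_t)/\log n\to\infty$. Suppose that $\mathcal M_n$ satisfies Assumption~\ref{ass:model} and contains the Gaussian copulas with correlations in a fixed neighborhood of $2\eta-1$.

If $\hat Q_n$ maximizes $\log L_n$ over $\mathcal M_n$ up to a bounded error, then
\[
-t/\log\hat Q_n(J_t)\to\eta\quad\text{in probability.}
\]
If $\mathcal M_n$ consists of laws from Example~\ref{ex:HW}, the fitted coefficient $\min[1,\max\{\hat\gamma,(1+\hat\Sigma_{12})/2\}]$ also converges to $\eta$ in probability.
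\end{proposition}

The proof is in Section~\ref{app:eta}.

\section{Additive constructions}
\label{sec:additive}

\subsection{A necessary and sufficient condition for the additive copula model}

Let $\Gamma$ be a variogram matrix. This means that $\Gamma$ is symmetric with zero diagonal, and that $\Omega=\{(\Gamma_{1i}+\Gamma_{1j}-\Gamma_{ij})/2\}_{i,j\ge2}$ is positive definite. The H\"usler--Reiss law $P_\Gamma$ is the max-stable law, put on exponential margins, whose exponent density on the Gumbel scale is
\[
\mu_\Gamma(\bz)=e^{-z_1}\,\phi\{(z_j-z_1+\Gamma_{1j}/2)_{j\ge2};\Omega\}.
\]
Here $\phi(\cdot\,;\Omega)$ is the centered Gaussian density, and $\mu_\Gamma$ integrates to one over each set $\{z_j>0\}$ \citep{EMKS}. These laws are AD. They are the finite-dimensional laws of Brown--Resnick processes \citep{KSH}.

Let $\mathcal S$ be a set of correlation matrices. We assume that it contains $\Id$ and, for some variogram matrix $\Gamma$ and all small $s>0$, the matrix with entries $\exp(-s\Gamma_{ij})$. This covers unstructured correlations. It also covers the powered exponential family with exponent in $(0,2)$ and a free range parameter, including range zero.

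Fix any $b\ge1$ and any sequence $\varepsilon_n\in[0,1]$. Let $\mathcal M_n$ consist of the laws $Q_{\gamma,\Sigma}$ with
\begin{equation}
\label{eq:box}
\gamma\in\{0\}\cup[n^{-b},n^b],\qquad\Sigma\in\mathcal S,\qquad\Sigma\succeq n^{-b}\Id,\qquad\max_{i\ne j}\Sigma_{ij}\le1-\varepsilon_n.
\end{equation}
Its AD part is given by $\gamma>1$. The powers of $n$ keep the fit away from degenerate parameter values. The substantive restriction is the cap on the correlations, which is absent when $\varepsilon_n=0$.

\begin{theorem}
\label{thm:additive}
Consider the model~\eqref{eq:box}, and let $\nu/(\log n)^2\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item For every choice of $\varepsilon_n$, each law satisfying Assumption~\ref{ass:truth} and $\chi_P(t)=o(t^{-2})$ is classified as AI.
\item Every AD law satisfying Assumption~\ref{ass:truth} is classified as AD if and only if
\[
t_n\varepsilon_n\to\infty.
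\]
\item Suppose that $\limsup4t_n\varepsilon_n<\min_{i\ne j}\Gamma_{ij}$. For each $K$ there are $c,\delta>0$ with the following property. If $P$ satisfies Assumption~\ref{ass:truth} with constant $K$, and
\begin{equation}
\label{eq:nbhd}
\limsup_{t\to\infty}\int_{\max\bz>0}\bigl|e^tf(t\bone+\bz)-\mu_\Gamma(\bz)\bigr|\,\diff\bz\le\delta,
\end{equation}
then $P$ is AD, but $\prob(\Delta_n\le-c\nu)\to1$. This applies in particular to $P=P_\Gamma$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:additive}. Necessity rests on two facts. At level $t$, a Gaussian copula with correlations $1-\Gamma_{ij}/(4t)$ imitates $P_\Gamma$, and it lies in the AI part. No sequence with $\gamma\ge1$ can do the same. For such $\gamma$, the event that $Y_1$ is large does not fix the size of $V_1$, and the resulting limit of $X_2-X_1$ is never a nondegenerate Gaussian.

\begin{remark}
The first fact does not depend on the AD part. Take any model that satisfies Assumption~\ref{ass:model} and whose AI part contains the Gaussian copulas with correlations $\exp\{-\Gamma_{ij}/(4t)\}$. Lemma~\ref{lem:upper} with $\xi=0$ and the bound~\eqref{eq:gausslower} give $\Delta_n\le o_P(\nu)$ under $P_\Gamma$. So the conclusion $\Delta_n/\nu\to\infty$ of Theorem~\ref{thm:general}(a) fails for every such model.
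\end{remark}

\subsection{Additively mixed gauge functions}

We now take $d=2$ and an exchangeable law $P$ with gauge function $g$. Put $M=\max(X_1,X_2)$ and $T=\min(X_1,X_2)/M$. Let $m_t(q)$ be the quantile of level $1-e^{-t}$ of $M$ given $T=q$, which we treat as known. In these coordinates, the model of \citet{WC} says that above $m_t(q)$ the variable $M$ follows a truncated gamma law with rate $k(q)$. We need only an asymptotic version.

\begin{assumption}
\label{ass:radial}
There are $q_0<1$ and $c>0$ such that the following hold uniformly for $q\in[q_0,1]$ and large $t$. The density of $T$ is bounded away from zero and infinity, and $m_t(q)\ge ct$. Given $T=q$ and $M>m_t(q)$, the excess $M-m_t(q)$ has mean $1/k(q)+O(t^{-1/2})$ and bounded second moment.
\end{assumption}

The radial conditions follow by integration if the angular condition holds and
\begin{equation}
\label{eq:ray}
f(m,qm)=\{1+O(m^{-1/2})\}\,A(m,q)\,e^{-mk(q)},
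\end{equation}
where $\log A(1,q)$ and $m\,\partial_m\log A(m,q)$ are bounded for $m\ge1$ and $q\in[q_0,1]$.

We mix the independence gauge with the logistic gauge of parameter $1/2$, leaving both weights free:
\begin{equation}
\label{eq:gaugemix}
g_{\bm\alpha}(\bx)=\alpha_1(x_1+x_2)+\alpha_2(2\max\bx-\min\bx),\qquad\alpha_1,\alpha_2\ge0,\quad\alpha_1+\alpha_2\ge\tfrac12.
\end{equation}
After rescaling, its limit set is pointy if $\alpha_1<\alpha_2$ and blunt if $\alpha_1>\alpha_2$. We fit the truncated gamma likelihood with rate $g_{\bm\alpha}(1,q)$, and with shape in a fixed compact subset of $(0,\infty)$. Only observations with $M>m_t(T)$ and $T\ge1-t^{-1/3}$ are used.

\begin{proposition}
\label{prop:geo}
Suppose that $G$ is symmetric and convex, that Assumption~\ref{ass:radial} holds, and that $\nu/t\to\infty$. If $G$ is pointy, then with probability tending to one the supremum of the likelihood over $\alpha_1<\alpha_2$ exceeds that over $\alpha_1\ge\alpha_2$. If $G$ is blunt, the same holds with $\alpha_1$ and $\alpha_2$ interchanged.
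\end{proposition}

The proof is in Section~\ref{app:geo}. The true gauge need not have the form~\eqref{eq:gaugemix}.

\begin{example}
Let $P$ mix $P_\Gamma$, where $\Gamma_{12}=\sigma^2$, with the logistic law of parameter $1/2$, giving the latter a small weight $\pi>0$. Expanding the two densities gives~\eqref{eq:ray} with $k(q)=2-q$ and
\[
A=(1-\pi)\sigma^{-1}\phi(\sigma/2-D/\sigma)e^{D}+\pi(1+e^{-2D})^{-3/2},\qquad D=(1-q)m,
\]
where $\phi$ is the standard normal density. Both densities are $O(1/m)$ near the origin when $q\ge q_0>0$, so the angular condition holds too. The geometric fit therefore finds a pointy set. Yet~\eqref{eq:nbhd} holds when $\pi\le\delta/4$, so the uncapped copula fit classifies this AD law as AI.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Under partial censoring, a model does not have to describe the tail well in order to identify its class. Under our regularity assumptions, it is enough that the two parts of the model remain separated at the fitting threshold. Added flexibility in the AI part can destroy this separation. For the additive copula model, the exact requirement is that the correlations stay further than order $1/t$ from one. A verdict of AI that comes with fitted correlations within that distance of one should be treated with caution.

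Several limitations remain. We have assumed independent observations and known margins, and in Proposition~\ref{prop:geo} known radial thresholds. We make no claim for AI laws whose $\chi(t)$ decays more slowly than Theorem~\ref{thm:general}(b) allows. The necessity of~\eqref{eq:uniformAI} for a correct verdict is proved only for the additive model.

\appendix
\section{Appendix}

Write $p=e^{-t}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. ``With high probability'' means on an event whose probability tends to one. Put $\ell_n(Q)=\log\{L_n(Q)/L_n(P)\}$, so that $\Delta_n=\sup_{\MD}\ell_n-\sup_{\MI}\ell_n$. Let $N(B)$ be the number of observations in $B$.

We also write $\zeta(x)=\Phi^{-1}(1-e^{-x})$. By Mills' ratio, $\zeta(x)\sim\sqrt{2x}$ and $\zeta'(x)\sim1/\sqrt{2x}$ as $x\to\infty$.

\subsection{Lemmas and proofs for Section~\ref{sec:general}}

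\subsubsection{Two likelihood bounds}

\begin{lemma}
\label{lem:upper}
Suppose that Assumption~\ref{ass:model} holds. Let $\mathcal N\subseteq\mathcal M_n$, let $B$ be an event determined by the censored vector, and let $\xi\le\log n$. All three are deterministic and may depend on $n$. Then, with high probability,
\[
\sup_{Q\in\mathcal N}\ell_n(Q)\le-\xi N(B)+n\sup_{Q\in\mathcal N}\{(e^\xi-1)Q(B)\}+C\log n.
\]
\end{lemma}

\begin{proof}
Take a cell that meets $\mathcal N$, with envelope $\bar f$, and choose $Q$ in the intersection. The function $\bar f-f_Q$ is nonnegative and has integral at most $n^{-2}$. Hence
\[
\int e^{\xi1_B}\bar f\le1+(e^\xi-1)Q(B)+1/n.
\]
Let $\bar f^c$ be the censored version of $\bar f$, and put $\bar\ell=\sum_i\log(\bar f^c/f^c)(\bX_i)$. Then $\ell_n\le\bar\ell$ on the whole cell, and
\[
\E e^{\bar\ell+\xi N(B)}\le\Bigl(\int e^{\xi1_B}\bar f\Bigr)^n\le\exp\{n(e^\xi-1)Q(B)+1\}.
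\]
Markov's inequality and a union bound over the cells give the result.
\end{proof}

For lower bounds, put $w_Q=\log^+(f^c/f_Q^c)$. Then
\begin{equation}
\label{eq:lower}
\ell_n(Q)\ge-\sum_{i=1}^nw_Q(\bX_i),
\end{equation}
and the sum is $O_P(n\E w_Q)$ by Markov's inequality.

\begin{lemma}
\label{lem:anchor}
If $P$ satisfies Assumption~\ref{ass:truth} and $Q$ satisfies~\eqref{eq:anchor}, then $\E w_Q\le Cp$ and $\E w_Q^2\le Cp$ for large $n$. Here $C$ depends only on $d$, $K$ and the constant in~\eqref{eq:anchor}.
\end{lemma}

\begin{proof}
If no coordinate exceeds $t$, then $f_Q^c\ge1-dp$, so $w_Q\le Cp$. Otherwise $f^c\le Kp$. Let $\bz$ have coordinates $(x_j-t)_+$. Integrating~\eqref{eq:anchor} over $(t-1,t)$ in each censored coordinate gives $f_Q^c\ge p\exp\{-C(1+|\bz|^2)\}$. Thus $w_Q\le C(1+|\bz|^2)$. The claims follow because an exceedance has probability at most $dp$, and $\E(X_j-t)_+^m=m!\,p$ for $m\ge1$.
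\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{proof}
(a) Let $\chi_0=\liminf\chi_P(t)>0$. With high probability, $N(J_t)\ge\chi_0\nu/2$. Apply Lemma~\ref{lem:upper} to $\MI$, with $B=J_t$ and a fixed $\xi>0$. By~\eqref{eq:uniformAI}, with high probability,
\[
\sup_{\MI}\ell_n\le-\xi\chi_0\nu/2+o(\nu).
\]
Since $\xi$ is arbitrary, $\sup_{\MI}\ell_n/\nu\to-\infty$ in probability. By~\eqref{eq:lower} and Lemma~\ref{lem:anchor}, $\sup_{\MD}\ell_n\ge-O_P(\nu)$. This proves (a).

(b) We have $N(J_t)=o_P(\nu t^{-a})$ and $\log n=o(\nu t^{-a})$. Apply Lemma~\ref{lem:upper} to $\MD$, with $B=J_t$ and $\xi=-1$. With $c$ as in~\eqref{eq:uniformAD},
\[
\sup_{\MD}\ell_n\le-\{(1-e^{-1})c+o_P(1)\}\nu t^{-a}.
\]
As $1-e^{-1}>1/2$, it suffices by~\eqref{eq:lower} to show that $\E w_\Pi=o(pt^{-a})$. There are three cases.

Suppose first that there is no exceedance. The mean number of coordinates above $t$ is $dp$, so $f^c\le1-dp+(d-1)P(J_t)$. Also $f_\Pi^c=(1-p)^d\ge1-dp$. Hence $w_\Pi\le CP(J_t)$.

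If only $x_j$ exceeds $t$, then $f^c\le e^{-x_j}$ and $f_\Pi^c=e^{-x_j}(1-p)^{d-1}$. Hence $w_\Pi\le Cp$, on an event of probability at most $dp$.

On $J_t$ we have $f^c\le K$, so $w_\Pi\le C\max\bx$. Splitting at $\max\bx=2t$ gives
\[
\E(\max\bX;J_t)\le2tP(J_t)+d(2t+1)p^2.
\]
Altogether, $\E w_\Pi\le Ctp\{\chi_P(t)+p\}=o(pt^{-a})$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:eta}}
\label{app:eta}

\begin{proof}
Put $j=P(J_t)$, and on $J_t$ write $\bz=\bx-t\bone$. Fix $\epsilon>0$. The uniqueness of the minimizer, continuity and the bound $g\ge\max$ give $g(\bx)\ge t/\eta+c_\epsilon|\bx|$ on $J_t\cap\{|\bz|\ge\epsilon t\}$. Integrating the density therefore gives
\begin{equation}
\label{eq:laplace}
j=e^{-t/\eta+o(t)},\qquad\E(|\bX-t\bone|;J_t)=o(tj).
\end{equation}
The Gaussian copula with correlation $\rho$ satisfies the same density condition, locally uniformly in $\rho\in(0,1)$, with gauge
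\[
g_\rho(\bx)=\{x_1+x_2-2\rho(x_1x_2)^{1/2}\}/(1-\rho^2).
\]
Its coefficient is $(1+\rho)/2$. By the intermediate value theorem, there are $\rho=\rho_n\to2\eta-1$ whose Gaussian law $Q$ satisfies $Q(J_t)=j$. We claim that $\E w_Q=o(tj)$.

With no exceedance, both censored densities equal $1-2p+j$, so $w_Q=0$.

If only $x_1$ exceeds $t$, then $w_Q\le-\log\{1-\Phi(v)\}$, where $v=\{\rho\zeta(x_1)-\zeta(t)\}/\sqrt{1-\rho^2}$. For $v\le0$ this is at most $2\Phi(v)$, and $\int_t^\infty e^{-x_1}\Phi(v)\,\diff x_1=j$. For $v>0$ we have $w_Q\le Cx_1$ and $x_1\ge t/\rho^2+o(t)$. That range contributes at most $e^{-t/\rho^2+o(t)}$, which is $o(j)$ because $1/\rho^2>2/(1+\rho)$. The other coordinate is treated in the same way.

On $J_t$ we have $g(\bx)\ge t/\eta$ and $g_\rho(\bx)\le2t/(1+\rho)+C|\bz|$. Thus $w_Q\le o(t)+C|\bz|$, and~\eqref{eq:laplace} proves the claim. It follows that $\sup_{\mathcal M_n}\ell_n\ge-o_P(tnj)$.

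Now fix $\epsilon\in(0,1)$, and note that $N(J_t)/(nj)\to1$ in probability. Apply Lemma~\ref{lem:upper} with $B=J_t$ to two families. Use $\xi=-1$ for the laws with $Q(J_t)\ge e^{\epsilon t}j$, and $\xi=\epsilon t$ for those with $Q(J_t)\le e^{-\epsilon t}j$. On both families, $\ell_n\le-\epsilon tnj/2$ with high probability. So $\hat Q_n$ belongs to neither, which proves the first assertion.

For the second assertion, it suffices that $-t/\log Q_{\gamma,\Sigma}(J_t)$ converges uniformly to the stated coefficient. For $\gamma\ge1$ this follows from Lemma~\ref{lem:separate}(i) below. For $\gamma\le1$, we have $V_1\le Y_1\le S+V_1$. The quantile $r$ of $Y_1$ at level $1-p$ thus satisfies $r/t\to1$ uniformly. The function
\[
(\gamma,\rho)\mapsto-r/\log\prob(\gamma S+\min\bm V>r),\qquad(\gamma,\rho)\in[0,1]\times[-1,1],
\]
is nondecreasing in $\gamma$ for fixed $r$, and also in $\rho$ by Slepian's inequality. As $r\to\infty$, it converges pointwise to the continuous function $\max\{\gamma,(1+\rho)/2\}$. Monotonicity makes the convergence uniform.
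\end{proof}

\subsection{Lemmas and proofs for Section~\ref{sec:additive}}

\subsubsection{Complexity of the additive model}

For $\gamma>0$, let $H_\gamma(y)=-\log\prob(Y_1>y)$ and $h_\gamma=H_\gamma'$, so that $X_j=H_\gamma(Y_j)$. Direct convolution gives
\begin{equation}
\label{eq:hazard}
\frac1{h_\gamma(y)}=1+\frac\gamma{I},\qquad I=\int_0^ye^{\beta s}\,\diff s,\qquad\beta=\frac1\gamma-1.
\end{equation}
With $y_j=H_\gamma^{-1}(x_j)$, the density of $Q_{\gamma,\Sigma}$ is
\begin{equation}
\label{eq:density}
\prod_{j=1}^d\frac1{h_\gamma(y_j)}\int_0^{\min\bm y}\gamma^{-1}e^{-s/\gamma}f_\Sigma(\bm y-s\bone)\,\diff s.
\end{equation}
Here $f_\Sigma(\bm v)=|\Sigma|^{-1/2}\exp\{-\frac12\bm\zeta^\top(\Sigma^{-1}-\Id)\bm\zeta-\sum_jv_j\}$, with $\zeta_j=\zeta(v_j)$.

\begin{lemma}
\label{lem:cells}
The model~\eqref{eq:box} satisfies Assumption~\ref{ass:model}.
\end{lemma}

\begin{proof}
We first show that $\log h_\gamma(y)$ is $1$-Lipschitz in each of $\log y$ and $\log\gamma$. By~\eqref{eq:hazard},
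\[
|y\,\partial_y\log h_\gamma|=\frac\gamma{\gamma+I}\,\frac{ye^{\beta y}}I,\qquad|\gamma\,\partial_\gamma\log h_\gamma|=\frac{\gamma+\partial_\beta\log I}{\gamma+I}.
\]
If $\beta\le0$, then $ye^{\beta y}\le I$. If $\beta>0$, then $y\le I$ and $\gamma e^{\beta y}=\gamma+(1-\gamma)I$. So the first expression is at most one. The second is at most one because $\partial_\beta I=\int_0^yse^{\beta s}\diff s\le I^2$.

Take two parameters in~\eqref{eq:box} with $|\log(\gamma'/\gamma)|\le\epsilon$ and $\|\Sigma'-\Sigma\|\le\epsilon\le1$. Put $\psi=H_{\gamma'}^{-1}\circ H_\gamma$. The variables $\gamma'S+V_1$ and $\gamma S+V_1$ are within a factor $e^{\epsilon}$ of each other, so the same is true of $\psi(y)$ and $y$. Since $\psi'(y)=h_\gamma(y)/h_{\gamma'}\{\psi(y)\}$, we get $|\log\psi'|\le2\epsilon$.

In~\eqref{eq:density} for $(\gamma',\Sigma')$, substitute $s'=\psi(s)$. The arguments of $f_{\Sigma'}$ become $v_j'=\psi(y_j)-\psi(s)$. These are within a factor $e^{2\epsilon}$ of $v_j=y_j-s$. Mills' ratio gives, for all $v>0$,
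\[
v\zeta'(v)\le C\{1+|\zeta(v)|\},\qquad v\le C\{1+\zeta(v)^2\}.
\]
Hence $|\zeta(v_j')-\zeta(v_j)|\le C\epsilon\{1+|\zeta(v_j)|\}$. Both inverse correlation matrices have norm at most $n^b$. The new integrand, including all Jacobian factors, is therefore at most the old one multiplied by
\[
\exp\{C\epsilon n^{2b}(1+s/\gamma+|\bm\zeta|^2)\}.
\]
Inserting this factor in~\eqref{eq:density} gives one envelope for all such $(\gamma',\Sigma')$. Its integral is $\E\exp\{C\epsilon n^{2b}(1+S+|\bm Z|^2)\}$. For $\epsilon=n^{-2b-3}$ and large $n$, this is at most $1+n^{-2}$.

The case $\gamma=\gamma'=0$ is the same, without the integral over $s$. Polynomially many such neighborhoods cover~\eqref{eq:box}.
\end{proof}

\subsubsection{The additive model at a high threshold}

We use the following form of the limit of \citet{HR}. Put $\rho=\Sigma_{12}$. If $v\to\infty$ and $4(1-\rho)v\to\tau^2\in[0,\infty]$, then
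\begin{equation}
\label{eq:HRlimit}
(V_2-V_1\mid V_1=v)\to N(-\tau^2/2,\tau^2)\quad\text{in law.}
\end{equation}
The limit is read as $0$ when $\tau=0$, and as $-\infty$ when $\tau=\infty$. Indeed, the conditional distribution function at $x$ is $\Phi$ evaluated at
\[
\frac{\zeta(v+x)-\rho\zeta(v)}{\sqrt{1-\rho^2}}=\frac{x\{1+o(1)\}+2(1-\rho)v\{1+o(1)\}}{\sqrt{2v(1-\rho^2)}}.
\]

For $\gamma\ge1$ we put $\vartheta=1/\gamma$ and work with $S\bone+\vartheta\bm V$. Its marginal survival function is
\begin{equation}
\label{eq:survival}
\bar F(y)=e^{-y}\Bigl(1+\int_0^ye^{-(\gamma-1)s}\diff s\Bigr).
\end{equation}
The integral lies between $ye^{-(\gamma-1)y}$ and $y$. Consequently $\prob(\vartheta V_1>y)/\bar F(y)\le1/y$, and the hazard of $\bar F$ lies in $[1-1/y,1]$.

\begin{lemma}
\label{lem:separate}
\begin{enumerate}[label=(\roman*)]
\item For large $t$, all $\gamma\ge1$ and all $\Sigma$, we have $\chi_{Q_{\gamma,\Sigma}}(t)\ge1/(1+2t)$.
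\item The law $Q_{2,\Id}$ satisfies~\eqref{eq:anchor}.
\item If $t\varepsilon_n\to\infty$, the model~\eqref{eq:box} satisfies~\eqref{eq:uniformAI}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\bar F(r)=p$. By~\eqref{eq:survival}, $p\le(1+r)e^{-r}$, so $r\le2t$ for large $t$. All coordinates exceed $r$ when $S>r$. This has probability $e^{-r}\ge p/(1+2t)$.

(ii) For $\gamma=2$, the transformation $x=-\log\bar F(y)$ satisfies $0\le y-x\le\log2$ and $\diff y/\diff x\ge1$. The density at $t\bone+\bz$ is thus at least
\[
\int_{t-2}^{t-1}e^{-s}\prod_{j=1}^d2e^{-2(y_j-s)}\,\diff s\ge\exp\{-t-C(1+|\bz|)\}.
\]

(iii) It suffices to treat the pair $(1,2)$. Let $\gamma\le1$ and $\prob(Y_1>r)=p$, so that $r\ge t$. Condition on $Y_1>r$.

For $\gamma>0$, the conditional density of $V_1$ on $[0,r]$ is proportional to $e^{(1/\gamma-1)v}$, which is nondecreasing. So $V_1\le\epsilon r$ has conditional probability at most $\epsilon$, for $\epsilon\in(0,1)$. By~\eqref{eq:hazard}, $h_\gamma\ge1/2$ on $[1,\infty)$. So $Y_1>r+x$ has conditional probability at most $e^{-x/2}$. Both bounds also hold for $\gamma=0$.

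The conditioning does not change the law of $V_2$ given $V_1$. Therefore
\[
\prob(Y_2>r\mid Y_1>r)\le\epsilon+e^{-x/2}+\sup_{v\ge\epsilon t,\ \rho\le1-\varepsilon_n}\prob(V_2-V_1>-x\mid V_1=v).
\]
The last term tends to zero by~\eqref{eq:HRlimit} with $\tau=\infty$. Now let $\epsilon\to0$ and $x\to\infty$.
\end{proof}

The next lemma shows that the AD part stays away from every H\"usler--Reiss tail, even when its parameters move with the threshold. For $z\ge0$, let $B_z=\{x_1>t+z,\ x_2>t\}$, which is determined by the censored vector. Put $\sigma^2=\Gamma_{12}$ and
\[
R(z)=\int_{z_1>z,\ z_2>0}\mu_\Gamma=\E\min(e^{-z},e^{D_\sigma}),\qquad D_\sigma\sim N(-\sigma^2/2,\sigma^2).
\]

\begin{lemma}
\label{lem:gap}
There are $\kappa\in(0,1)$ and a finite set $\mathcal Z\subset[0,\infty)$ such that, for large $t$, all $\gamma\ge1$ and all nonsingular $\Sigma$,
\[
\max_{z\in\mathcal Z}\bigl|e^tQ_{\gamma,\Sigma}(B_z)-R(z)\bigr|\ge\kappa.
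\]
\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence with $t\to\infty$ and $\gamma\ge1$ along which $e^tQ_{\gamma,\Sigma}(B_z)\to R(z)$ for every rational $z\ge0$.

Let $\bar F(r_z)=e^{-t-z}$ and $r=r_0$. The hazard bound after~\eqref{eq:survival} gives $r_z-r\to z$. Integrating out $S$,
\[
Q_{\gamma,\Sigma}(B_z)=\E\min(1,e^{\vartheta V_1-r_z},e^{\vartheta V_2-r}).
\]
Let $\prob^*$ be the law of $\bm V$ given $S+\vartheta V_1>r$. Its density with respect to the original law is $e^t\min(1,e^{\vartheta V_1-r})$, and $\prob^*(\vartheta V_1>r)\le1/r$. It follows that
\[
e^tQ_{\gamma,\Sigma}(B_z)=\E^*\min\{e^{-z},e^{\vartheta(V_2-V_1)}\}+o(1).
\]
Under $\prob^*$, the law of $V_2$ given $V_1$ is unchanged. Up to $o(1)$ in total variation, $V_1$ has density proportional to $e^{-(1-\vartheta)v}$ on $[0,r/\vartheta]$.

Pass to a subsequence on which $\vartheta\to\vartheta_0$ and $\rho\to\rho_0$, and on which $\vartheta(V_2-V_1)$ converges in law under $\prob^*$ to some $D\in[-\infty,\infty]$. By continuity, $\E\min(s,e^D)=\E\min(s,e^{D_\sigma})$ for all $s\in(0,1]$. Since $\E\min(s,e^D)=\int_0^s\prob(e^D>y)\,\diff y$, the distribution functions of $D$ and $D_\sigma$ agree on $(-\infty,0)$. We show that this is impossible.

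\emph{Case 1: $\vartheta_0<1$.} Here $D=\vartheta_0(V_2-V_1)$, where $V_1$ is exponential with rate $1-\vartheta_0$, and $V_2$ given $V_1$ follows the Gaussian copula with correlation $\rho_0$. If $\vartheta_0=0$ or $\rho_0=1$, then $D=0$, a contradiction. Otherwise, given $V_1=v$, the event $Z_2\le\rho_0\zeta(v)$ has probability at least $1/2$. For large $v$ it implies $V_2\le(1-c)v$. Hence $\prob(D\le-x)\ge e^{-Cx}$ for large $x$. This contradicts the Gaussian tail of $D_\sigma$.

\emph{Case 2: $\vartheta_0=1$.} Put $L=\min\{r/\vartheta,1/(1-\vartheta)\}$, so that $L\to\infty$. Up to $o(1)$, the variable $V_1/L$ is truncated exponential, with rate at most one and endpoint at least one. One of these two equals one. Along a further subsequence, $V_1/L$ therefore converges to a variable $U$ with a density on $(0,\infty)$, and $4(1-\rho)L\to c_0\in[0,\infty]$.

By~\eqref{eq:HRlimit}, $D=0$ if $c_0=0$, and $D=-\infty$ if $c_0=\infty$. Both are excluded. In the remaining case, $D$ given $U$ is $N(-\tau^2/2,\tau^2)$ with $\tau^2=c_0U$. Its density at $x<0$ is
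\[
e^{-x/2}\,\E\bigl\{(2\pi\tau^2)^{-1/2}e^{-\tau^2/8}e^{-x^2/(2\tau^2)}\bigr\}.
\]
The expectation is a Laplace transform in the variable $x^2$. By uniqueness of Laplace transforms, agreement with the density of $D_\sigma$ forces $\tau=\sigma$ almost surely. This is impossible because $U$ has a density.
\end{proof}

\subsubsection{Approximation of H\"usler--Reiss tails}

\begin{lemma}
\label{lem:gauss}
Let $\Sigma_t$ have entries $\exp\{-\Gamma_{ij}/(4t)\}$.
\begin{enumerate}[label=(\roman*)]
\item For large $t$, we have $\Sigma_t\succeq(c/t)\Id$, and $Q_t=Q_{0,\Sigma_t}$ satisfies~\eqref{eq:anchor}. Moreover, $e^tf_{Q_t}(t\bone+\cdot)\to\mu_\Gamma$ in $L^1(\max\bz>0)$.
\item The law $P_\Gamma$ satisfies Assumption~\ref{ass:truth}, and satisfies~\eqref{eq:nbhd} with $\delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\rho_{ij}$ for the entries of $\Sigma_t$. Let $\Omega_t$ be $2t$ times the conditional covariance matrix of $(Z_j)_{j\ge2}$ given $Z_1$. Its entries are $2t(\rho_{ij}-\rho_{1i}\rho_{1j})$, so $\Omega_t\to\Omega$. Block inversion then gives $\|\Sigma_t^{-1}\|=O(t)$. Conditioning on the first coordinate,
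\[
e^tf_{Q_t}(t\bone+\bz)=e^{-z_1}\phi(\bm y;\Omega_t)\prod_{j\ge2}\sqrt{2t}\,\zeta'(t+z_j),\qquad y_j=\sqrt{2t}\{\zeta(t+z_j)-\rho_{1j}\zeta(t+z_1)\}.
\]
For fixed $\bz$, we have $y_j\to z_j-z_1+\Gamma_{1j}/2$, and the product tends to one. Scheff\'e's lemma on each set $\{z_j>0\}$ gives the $L^1$ convergence.

For $\bz\in[-1,\infty)^d$, the asymptotics of $\zeta$ and $\zeta'$ give $|y_j|\le C(1+|\bz|)$ and $\sqrt{2t}\,\zeta'(t+z_j)\ge c(1+|\bz|)^{-1/2}$. This proves~\eqref{eq:anchor}.

(ii) On the Gumbel scale, the distribution function is $e^{-\Lambda(\bm y)}$, where $\Lambda(\bm y)=\int_{\bz\not\le\bm y}\mu_\Gamma$. The density is $e^{-\Lambda}\sum\prod_B(-\partial_B\Lambda)$. The sum runs over partitions of $\{1,\dots,d\}$, and the product over their blocks.

Each factor $-\partial_B\Lambda$ is nonnegative and at most the exponent density of the coordinates in $B$. Hence it is at most $Ce^{-y_j}\le C\Lambda(\bm y)$ for every $j\in B$. The density is therefore at most $Ce^{-y_1}$. The partition with one block shows that it is at least $e^{-\Lambda}\mu_\Gamma$.

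The change to exponential margins satisfies $y=x+o(1)$ and $\diff y/\diff x\to1$ as $x\to\infty$. Every subvector is again H\"usler--Reiss, so the upper bound gives Assumption~\ref{ass:truth}. The lower bound gives $\liminf e^tf(t\bone+\bz)\ge\mu_\Gamma(\bz)$. Both functions integrate to one on each set $\{z_j>0\}$, so they converge in $L^1$ there.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:additive}}
\label{app:additive}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:general}(b) with $a=1$, by Lemmas~\ref{lem:cells} and~\ref{lem:separate}(i). Sufficiency in (b) follows from Theorem~\ref{thm:general}(a), by Lemmas~\ref{lem:cells} and~\ref{lem:separate}(ii)--(iii).

We next prove (c). Take $\kappa$ and $\mathcal Z$ from Lemma~\ref{lem:gap}, and let $0<\delta<\min\{\kappa/8,R(0)\}$. Then~\eqref{eq:nbhd} gives $\liminf\chi_P(t)\ge R(0)-\delta>0$, so $P$ is AD. It also gives $|N(B_z)/\nu-R(z)|\le\kappa/8$ for all $z\in\mathcal Z$, with high probability.

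\emph{The AD part.} By Lemma~\ref{lem:gap}, $\MD$ is covered by the finitely many families
\[
\mathcal N_z^\pm=\bigl\{Q\in\MD:\pm\{e^tQ(B_z)-R(z)\}\ge\kappa\bigr\},\qquad z\in\mathcal Z.
\]
Apply Lemma~\ref{lem:upper} to $\mathcal N_z^\pm$, with $B=B_z$ and $\xi=\mp\kappa/2$. Use $e^\xi-1\le\xi+\xi^2$ and $e^tQ(B_z)\le1$. With high probability,
\begin{equation}
\label{eq:ADupper}
\sup_{\MD}\ell_n\le\nu\Bigl(-\frac{\kappa^2}2+\frac{\kappa^2}4+\frac{\kappa^2}{16}\Bigr)+C\log n\le-\frac{\kappa^2\nu}8.
\end{equation}

\emph{The AI part.} By Lemma~\ref{lem:gauss}(i) and the hypothesis on $\varepsilon_n$, the Gaussian law $Q_t$ belongs to $\MI$ for large $n$. Write $w=w_{Q_t}$. On the set with at least one exceedance, the $L^1$ distance between $f^c$ and $f_{Q_t}^c$ is eventually at most $2\delta p$. In particular, $w\le4\delta p$ when there is no exceedance.

Where $w>\delta^{1/3}$, we have $f^c-f_{Q_t}^c\ge\delta^{1/3}f^c/2$. So this event has probability at most $4\delta^{2/3}p$. Lemma~\ref{lem:anchor} and the Cauchy--Schwarz inequality give
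\[
\E w\le4\delta p+d\delta^{1/3}p+(Cp\cdot4\delta^{2/3}p)^{1/2}\le C\delta^{1/3}p.
\]
The variance of $\sum_iw(\bX_i)$ is $O(\nu)$. Hence, with high probability,
\begin{equation}
\label{eq:gausslower}
\sup_{\MI}\ell_n\ge\ell_n(Q_t)\ge-C\delta^{1/3}\nu,
\end{equation}
where $C$ depends only on $d$, $K$ and $\Gamma$. Choose $\delta$ so that $C\delta^{1/3}\le\kappa^2/16$. Then~\eqref{eq:ADupper} and~\eqref{eq:gausslower} give $\Delta_n\le-\kappa^2\nu/16$. Lemma~\ref{lem:gauss}(ii) shows that $P_\Gamma$ is covered.

It remains to prove necessity in (b). If $t_n\varepsilon_n\not\to\infty$, then $t_n\varepsilon_n$ is bounded along a subsequence. The assumption on $\mathcal S$ is unchanged when $\Gamma$ is multiplied by a constant $s>0$. For large $s$, part (c) applies to $s\Gamma$ along that subsequence. So the AD law $P_{s\Gamma}$ is not classified as AD.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:geo}}
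\label{app:geo}

\begin{proof}
Put $\omega=t^{-1/3}$. Let $(T_i,E_i)$, $i=1,\dots,N$, be the ratios and radial excesses of the retained observations. With high probability, $N\ge c\nu\omega$. Because $m_t$ is a conditional quantile, each $T_i$ has the law of $T$ given $T\ge1-\omega$. Its variance is therefore at least $c\omega^2$.

Write bars for sample means, and put $\hat C=N^{-1}\sum_i(T_i-\bar T)E_i$. By Assumption~\ref{ass:radial}, $\bar E\to1/k(1)\le1$ in probability, and
\[
\hat C=\operatorname{cov}\{T_1,1/k(T_1)\}+O(\omega t^{-1/2})+O_P\{\omega(\nu\omega)^{-1/2}\}.
\]
Both error terms are $o_P(\omega^2)$, since $\nu\omega^3=\nu/t\to\infty$. By convexity, the difference quotients of $k$ on $[1-\omega,1]$ converge uniformly to $k'(1^-)\ne0$. So, with high probability, $|\hat C|\ge c_1\omega^2$ and $\hat C$ has the sign opposite to $k'(1^-)$.

Above a threshold $m$, the gamma law with shape $\lambda$ and rate $\theta\ge1/2$ gives an excess $y$ the log-density
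\[
(\lambda-1)\log(1+y/m)-\theta y-\log\int_0^\infty(1+v/m)^{\lambda-1}e^{-\theta v}\diff v=\log\theta-\theta y+O\Bigl(\frac{1+y}m\Bigr).
\]
The error is uniform in $\theta$ and in the permitted $\lambda$. Write $g_{\bm\alpha}(1,q)=\bar k+s(q-\bar T)$, where $s=\alpha_1-\alpha_2$. The average negative log-likelihood is then $F+O_P(1/t)$, uniformly in the parameters, where
\[
F=\bar k\bar E+s\hat C-\frac1N\sum_{i=1}^N\log\{\bar k+s(T_i-\bar T)\}.
\]
If $s\hat C\ge0$, Jensen's inequality gives $F\ge\bar k\bar E-\log\bar k\ge1+\log\bar E$.

Now take $\bar k=1/\bar E$ and $s=-s_0\operatorname{sign}(\hat C)$, with a fixed $s_0\in(0,1/4]$. With high probability, this choice satisfies the constraints in~\eqref{eq:gaugemix}. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, it gives
\[
F\le1+\log\bar E-s_0c_1\omega^2+s_0^2\bar E^2\omega^2.
\]
For small $s_0$, the gain is at least $c\omega^2=ct^{-2/3}$. This dominates the error $O_P(1/t)$. The likelihood therefore favors the values of $\alpha_1-\alpha_2$ that have the same strict sign as $k'(1^-)$, as claimed.
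\end{proof}

\end{document}
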